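\documentclass[12pt]{article}

\usepackage{amsfonts, amsthm, amssymb, amsmath, hyperref}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\eps}{\epsilon}

\title{The Cost of Evaluating the Generalization Bound\\ of the Quantum Kernel Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalization error of the quantum kernel method on $N$ training points is bounded in terms of $\lambda\bfy^T(K+\lambda I)^{-1}\bfy/N$, where $K$ is the noiseless kernel matrix, $\bfy$ is the vector of labels and $\lambda$ is the regularization parameter. An experiment does not reveal $K$. It produces only $m$ SWAP-test outcomes per entry, on states with depolarizing noise $p$. We ask how accurately the bound itself can be evaluated from these outcomes when the shot noise $\sigma=(1-p)^{-2}\sqrt{N/m}$ exceeds $\lambda$, so that perturbation arguments give nothing. We prove that for $N^{\Omega(1)}\le m=o(N)$ the minimax error is, up to constant factors,
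$$N^{-(1+o(1))\frac2\pi\arctan\sqrt{\lambda/\sigma}},$$
and that it is attained in polynomial time. In particular, for fixed $\lambda$ the bound can be evaluated with vanishing error if and only if $m\gg N/\log^4N$, whereas making predictions can require $m$ of order $N$.
\end{abstract}

\section{Introduction}

In the quantum kernel method~\cite{SK19, Havlicek+19} one learns a function $f(x)=\tr(\rho_xO)$, where $x\mapsto\rho_x$ maps data to $D$-dimensional quantum states and $O$ is an unknown observable with $\|O\|\le1$. The learner holds points $x_1,\dots,x_N$ and their labels $\bfy=(f(x_1),\dots,f(x_N))^T$. It runs ridge regression with a parameter $\lambda$ on the \emph{kernel matrix} $K_{ij}=\tr(\rho_{x_i}\rho_{x_j})$, and clips the resulting function to $[-1,1]$ to get a hypothesis $h$. The standard guarantee for $h$ is expressed through the number
\begin{align}\label{eq:Gamma}
\Gamma_\lambda=\frac{\lambda\,\bfy^T(K+\lambda I)^{-1}\bfy}{N}\in[0,1].
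\end{align}
It is due to Huang et al.~\cite{Huang+21}, and we quote it in the form given by Beigi~\cite{Beigi22}.

\begin{theorem}\label{thm:Huang} \emph{\cite{Huang+21, Beigi22}}
Let $\lambda\ge1$, and let $x, x_1,\dots,x_N$ be independent samples from one distribution. With probability at least $1-\delta$ over $x_1,\dots,x_N$,
$$\E_x\big[|h(x)-f(x)|\big]\le\cO\left(\sqrt{\Gamma_\lambda}+\sqrt{\frac{\log1/\delta}{N}}\right).$$
\end{theorem}

For $\lambda<1$ the bound of~\cite{Beigi22} is no better than at $\lambda=1$, so we assume $\lambda\ge1$ throughout.

A noisy device prepares $\tilde\rho_x=(1-p)\rho_x+pI/D$ in place of $\rho_x$. A SWAP-test on $\tilde\rho_{x_i},\tilde\rho_{x_j}$ returns a sign $\pm1$ with mean $\widetilde K_{ij}$, where
\begin{align}\label{eq:Ktilde}
\widetilde K=aK+\frac{1-a}{D}J,\qquad a=(1-p)^2,
\end{align}
and $J$ is the all-ones matrix. Let $\widehat K_{ij}=\widehat K_{ji}$ be the average of $m$ independent outcomes. Solving~\eqref{eq:Ktilde} for $K$, with $\widehat K$ in place of $\widetilde K$, gives an estimate whose error in operator norm is of order
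$$\sigma=\frac1a\sqrt{\frac Nm}.$$
The main result of~\cite{Beigi22}, which improves on~\cite{Wang+21}, states that Theorem~\ref{thm:Huang} survives with $\Gamma_\lambda/a$ in place of $\Gamma_\lambda$ once $m\ge8N\lambda^{-2}\log(2N/\delta)$. This condition keeps the shot noise below $\lambda$. The analyses in~\cite{GTSW24, Wang+24} also work in the regime where the shot noise is a small perturbation of the regularized kernel matrix.

\section{Our contribution}

These guarantees are useful only for a dataset on which $\Gamma_\lambda$ is small. To compare encodings, or to decide whether a long experiment is worth running, one would like to know $\Gamma_\lambda$ beforehand. But $\Gamma_\lambda$ is defined through a matrix that is never observed. \emph{How many SWAP-tests does it take to find out what the bound says?}

If we substitute the estimate of $K$ into~\eqref{eq:Gamma}, the operator norm bound~\cite{GTSW24} gives an error $\cO(\sigma/\lambda)$. Accuracy $\Delta$ is then reached with $m$ of order $N/(a\lambda\Delta)^2$. For $\sigma>\lambda$ this argument fails, and there is reason to expect every method to fail with it. The value of $\Gamma_\lambda$ depends on the eigenvalues of $K$ of order $\lambda$. An eigenvalue below $\sigma$ lies under the Baik--Ben~Arous--P\'ech\'e threshold~\cite{BBP05}, where in general its presence cannot even be detected reliably~\cite{PWBM18}. We show that $\Gamma_\lambda$ can nevertheless be estimated in this regime, and we find the best possible accuracy.

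An \emph{instance} consists of a dimension $D$, states $\rho_{x_1},\dots,\rho_{x_N}$ and an observable with $\|O\|\le1$. An \emph{estimator} is given $N,m,p,D,\lambda$, the labels $\bfy$, and the outcomes of $m$ SWAP-tests on $\tilde\rho_{x_i},\tilde\rho_{x_j}$ for every $i\le j$. Let $\cE(N,m,\lambda)$ be the infimum of those $\Delta$ for which some estimator is, on every instance, within $\Delta$ of $\Gamma_\lambda$ with probability at least $2/3$.

\begin{theorem}\label{thm:main}
For every $0\le p<1$ and $c,\eps\in(0,1)$ there is a constant $C$ with the following property. Suppose that $N\ge C$, $N^c\le m\le N/C$ and $1\le\lambda\le\sigma$, and let
$$\theta=\frac2\pi\arctan\sqrt{\frac\lambda\sigma}=\frac2\pi\arctan\left((1-p)\Big(\frac{\lambda^2m}{N}\Big)^{1/4}\right).$$
Then
$$C^{-1}N^{-(1+\eps)\theta}\le\cE(N,m,\lambda)\le CN^{-(1-\eps)\theta}.$$
The upper bound is attained by a polynomial-time estimator, for all $\lambda\in[1,\sigma]$ simultaneously, with probability at least $1-1/N$.
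\end{theorem}

Thus the accuracy does not collapse at $\sigma=\lambda$. The exponent there has the parametric value $1/2$, and it decreases continuously as the shot noise grows. For example, when $\sigma=3\lambda\to\infty$ the error is $N^{-1/3+o(1)}$. In the range of the theorem, the error tends to zero if and only if $\theta\log N\to\infty$, that is, $m\gg N/(\lambda^2\log^4N)$. Since $\cE$ is non-increasing in $m$ and $\arctan t\sim t$ as $t\to0$, we also get the number of tests with its leading constant.

\begin{corollary}
Fix $p$ and $\lambda\ge1$, and let $\Delta\to0$ with $\Delta=N^{-o(1)}$. The least $m$ for which $\Gamma_\lambda$ can be estimated within $\Delta$ is
$$m=(1+o(1))\,\frac{N}{\lambda^2}\left(\frac{\pi\log(1/\Delta)}{2(1-p)\log N}\right)^4.$$
\end{corollary}

This many tests per entry can be too few to make any nontrivial prediction, even when $\Gamma_\lambda\to0$; see Remark~\ref{rem:predict}.

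We know of no earlier study of this question for kernel matrices with shot noise. The closest work is that of Kong and Valiant~\cite{KV18}, who showed that the error of the best linear predictor can be estimated from fewer samples than are needed to learn it. They consider a different model, with independent covariates whose covariance has bounded norm, and they estimate finitely many moments. Here $\|K\|$ may be as large as $N$, and we obtain the exact exponent of the error.

Several ingredients of the proof are known. The upper bound uses subordination for the semicircle law~\cite{Biane97}, which is applied to deconvolution in~\cite{ATV20}, followed by analytic continuation. It is classical that harmonic measure governs the stability of analytic continuation (see~\cite{Trefethen20}), and complex analysis is used in this way to find minimax exponents in~\cite{PSW17}. The lower bound starts from two measures with nearly equal moments, as in~\cite{LNS99}. Its main step is a prior on quantum kernel matrices under which the hidden eigenvectors, given the SWAP-test outcomes, follow exactly a truncated Gaussian law. The covariance that appears is familiar from the spherical spin glass at high temperature~\cite{KTJ76}.

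\section{Proof of the upper bound in Theorem~\ref{thm:main}}

In both halves of the proof we take $\eps<1/20$ and obtain the exponent $(1\pm\cO(\eps))\theta$ with an absolute implied constant, which suffices. All other implied constants may depend on $p,c,\eps$, and $N$ is assumed to be large. For a probability measure $\mu$ on $[0,\infty)$ and $\tau>0$ put
$$G_\mu(\omega)=\int\frac{d\mu(t)}{\omega-t},\qquad\Phi_\tau(\mu)=\int\frac{\tau\,d\mu(t)}{\tau+t}=-\tau G_\mu(-\tau),\qquad\kappa(\tau)=\frac4\pi\arctan\sqrt\tau.$$
Then $\theta=\kappa(\lambda/\sigma)/2$. By concavity of the arctangent,
\begin{align}\label{eq:concave}
\kappa(L\tau)\le\sqrt L\,\kappa(\tau),\qquad L\ge1.
\end{align}

We need three facts about random matrices. A \emph{Wigner matrix} is a real symmetric $N\times N$ matrix $W$ whose entries on and above the diagonal are independent, with mean $0$, variance $1/N$, and $\E|\sqrt NW_{ij}|^k\le C_k$ for every $k$. The entries need not be identically distributed. Let $g_{\rm sc}(z)$ be the integral of $1/(z-t)$ against the semicircle law on $[-2,2]$, so that
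\begin{align}\label{eq:gsc}
g_{\rm sc}(\omega+1/\omega)=1/\omega,\qquad|\omega|>1.
\end{align}

\begin{theorem}\label{thm:rmt}
Fix $\gamma,k>0$. Let $W$ be a Wigner matrix and $u,v\in\mathbb C^N$ deterministic unit vectors. For large $N$, each of the following holds with probability at least $1-N^{-k}$, uniformly in the deterministic data.
\begin{enumerate}
\item[\rm(a)] \emph{\cite[Theorem 1.5(i)]{HKR18}} Let $A$ be any deterministic real symmetric matrix, and let $z$ be a point of a fixed compact subset of the open upper half-plane. With $R(z)=(zI-A-W)^{-1}$ and $g(z)=\frac1N\tr R(z)$,\footnote{In the notation of~\cite{HKR18} we take $\phi=1$, since $\|G\|,\|M\|\le1/\im z$. For a Wigner matrix, $\mathcal S(G)$ differs from $(\tr G/N)I$ by $\cO(1/N)$ in norm. No bound on $\|A\|$ is required; see Remark 1.11 there.}
$$\Big|v^T\Big(\big((z-g(z))I-A\big)R(z)-I\Big)u\Big|\le N^{-1/2+\gamma}.$$
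\item[\rm(b)] \emph{\cite[Theorem 2.15]{BEKYY14}} For fixed real $z>2$,
$$\big|v^T(zI-W)^{-1}u-g_{\rm sc}(z)v^Tu\big|\le N^{-1/2+\gamma}.$$
\item[\rm(c)] \emph{\cite{EYY12}, \cite[(2.33)]{BEKYY14}} For all $j$, the $j$-th smallest eigenvalue of $W$ is within $N^{-2/3+\gamma}$ of the $(j/N)$-quantile of the semicircle law.
\end{enumerate}
\end{theorem}

We will estimate a function $G_\mu$ on an arc just outside the unit circle. The following lemma carries this information to the point $-\tau$ inside the circle.

\begin{lemma}\label{lem:continuation}
There is $\alpha\in(0,1)$, depending only on $\eps$, such that the following holds for the arc $\cC=\{\omega:|\omega|=1+\eps,\ \im\omega\ge\alpha\}$. If $\mu,\nu$ are probability measures on $[0,\infty)$ and $|G_\mu-G_\nu|\le\delta\le1$ on $\cC$, then
$$|\Phi_\tau(\mu)-\Phi_\tau(\nu)|\le\frac2\eps\,\delta^{(1-3\eps)\kappa(\tau)},\qquad0<\tau\le1.$$
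\end{lemma}

\begin{proof}
For $\zeta=x+ib$ with $0<b\le\pi/4$ let
$$w=\tanh\zeta=\frac{\sinh2x+i\sin2b}{\cosh2x+\cos2b},\qquad\omega=(1+\eps)w^2,\qquad F(\zeta)=\frac{\omega\,(G_\mu(\omega)-G_\nu(\omega))}{\sinh2\zeta}.$$
As $\im w>0$, we have $\omega\notin[0,\infty)$ and $F$ is analytic. For $t\ge0$ we have $|w^2-t|=|w-\sqrt t|\,|w+\sqrt t|\ge|w|\im w$. Hence $|\omega G_\mu(\omega)|\le|w|/\im w=|\sinh2\zeta|/\sin2b$, and likewise for $\nu$. This gives $|F(\zeta)|\le2/\sin2b$.

Let $b_0=\arctan\sqrt{\tau/(1+\eps)}$. The point $\zeta=ib_0$ corresponds to $\omega=-\tau$, so
$$|\Phi_\tau(\mu)-\Phi_\tau(\nu)|=|F(ib_0)|\sin2b_0.$$
On the strip $\eps b_0\le b\le\pi/4$ we have $|F|\le M:=2/(\eps\sin2b_0)$, by concavity of the sine. On its upper edge $|\omega|=1+\eps$, $|\sinh2\zeta|\ge1$ and $\im\omega=2(1+\eps)\sinh2x/\cosh^22x$. Since $G_\mu(\bar\omega)=\overline{G_\mu(\omega)}$, on this edge $|F|\le2\delta\le M\delta$ outside the set $B_\alpha=\{x:|\im\omega|<\alpha\}$.

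The strip has width $d=\pi/4-\eps b_0\in[\pi/8,\pi/4]$. Seen from $ib_0$, its upper edge has harmonic measure $\kappa_0=(1-\eps)b_0/d$, with density
$$\frac{\sin\pi\kappa_0}{2d\,\big(\cosh(\pi x/d)+\cos\pi\kappa_0\big)}\le C_\eps\,\kappa_0\,e^{-4|x|}.$$
The inequality uses $\kappa_0\le4b_0/\pi\le\kappa(1/(1+\eps))<1$. The sets $B_\alpha$ decrease to $\{0\}$ as $\alpha\to0$. So for some $\alpha$ depending only on $\eps$, the harmonic measure of $B_\alpha$ is at most $\eps\kappa_0$. The two-constants theorem now gives $|F(ib_0)|\le M\delta^{(1-\eps)\kappa_0}$. Finally, by~\eqref{eq:concave},
$$(1-\eps)\kappa_0\ge(1-\eps)^2\,\kappa\Big(\frac{\tau}{1+\eps}\Big)\ge(1-3\eps)\kappa(\tau).\qedhere$$
\end{proof}

\paragraph{Equalizing the variances.}
The variance $(1-\widetilde K_{ij}^2)/m$ of $\widehat K_{ij}$ is unknown and varies with $i,j$. We correct this by adding a little noise. Draw independent uniform signs $\chi_{ij}=\chi_{ji}$, let $\sigma'=a^{-1}\sqrt{N/(m-1)}$, and define
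$$H_{ij}=\frac1{a\sigma'}\left[\widehat K_{ij}\Big(1+\frac{\chi_{ij}}{\sqrt{m-1}}\Big)-\frac{1-a}D\right].$$
The expression in square brackets has mean $aK_{ij}$ and variance
$$\frac{1-\widetilde K_{ij}^2}m+\frac1{m-1}\Big(\widetilde K_{ij}^2+\frac{1-\widetilde K_{ij}^2}m\Big)=\frac1{m-1}.$$
Therefore $H=A+W$, where $A=K/\sigma'\succeq0$ and $W$ is a Wigner matrix. The moment condition follows from Hoeffding's inequality.

We may assume $\bfy\ne0$. Let $u=\bfy/\|\bfy\|$, and let $\mu$ be the spectral measure of $A$ in the vector $u$, that is, $G_\mu(\omega)=u^T(\omega I-A)^{-1}u$. Then
$$\Gamma_\lambda=\frac{\|\bfy\|^2}N\,\Phi_{\lambda/\sigma'}(\mu),\qquad\|\bfy\|^2\le N.$$

\paragraph{Estimating $G_\mu$ on the arc.}
Let $\eta=\frac14\min\{\alpha,\eps\}$ and let $\Omega$ be the closed $\eta$-neighborhood of $\cC$. For $\omega\in\Omega$ the point $z=\omega+1/\omega$ lies in a fixed compact subset of the open upper half-plane. Since $R(z)=(zI-H)^{-1}$, the analytic functions
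$$\widehat\omega(\omega)=z-g(z),\qquad\widehat G(\omega)=u^TR(z)u$$
can be computed from the data. The statements below hold together with probability at least $1-1/N$.

By~\eqref{eq:gsc}, $\widehat\omega-\omega=g_{\rm sc}(z)-g(z)$. The resolvent identity, together with $A\succeq0$ and $\tr K\le N$, gives
$$\Big|g(z)-\frac1N\tr(zI-W)^{-1}\Big|\le\frac{\tr A}{N(\im z)^2}\le\frac1{\sigma'(\im z)^2}.$$
Here $\sigma'\ge\sqrt C$. So by Theorem~\ref{thm:rmt}(c), if $C$ is large then $|\widehat\omega-\omega|<\eta$ on $\Omega$. We apply Rouch\'e's theorem on the disc of radius $\eta$ around each point of $\cC$ and find that
\begin{align}\label{eq:cover}
\cC\subseteq\widehat\omega(\Omega)\subseteq\Omega':=\{w:|w|\le2,\ \im w\ge\alpha/2\}.
\end{align}
For $(\omega,w)\in\Omega\times\Omega'$ consider
$$Z(\omega,w)=u^T(wI-A)^{-1}\big((\widehat\omega I-A)R(z)-I\big)u=u^T(wI-A)^{-1}\big(W-g(z)I\big)R(z)u.$$
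Theorem~\ref{thm:rmt}(a), with $\gamma=\eps/4$, bounds the first expression at all points of a $(1/N)$-net. The second expression shows that $Z$ is $\cO(1)$-Lipschitz, because $\|W\|\le3$. Hence $|Z|\le\delta_0:=N^{-(1-\eps)/2}$ on all of $\Omega\times\Omega'$. Taking $w=\widehat\omega(\omega)$ yields
\begin{align}\label{eq:subordination}
\sup_{\omega\in\Omega}\big|\widehat G(\omega)-G_\mu(\widehat\omega(\omega))\big|\le\delta_0.
\end{align}

\paragraph{The estimator.}
Find a probability measure $\nu$ on $[0,\infty)$ that satisfies~\eqref{eq:subordination} with $2\delta_0$ on the right, and output $\|\bfy\|^2\Phi_{\lambda/\sigma'}(\nu)/N$. Such a measure exists, since $\mu$ is one. By~\eqref{eq:cover} we have $|G_\mu-G_\nu|\le3\delta_0$ on $\cC$. By Lemma~\ref{lem:continuation} and~\eqref{eq:concave}, for every $\lambda\le\sigma$ the error is at most
$$\frac2\eps(3\delta_0)^{(1-3\eps)\kappa(\lambda/\sigma')}\le\frac6\eps\,N^{-(1-5\eps)\theta}.$$

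To compute $\nu$, note that $\mu$ is supported on $[0,N]$. Rounding its atoms to multiples of $1/N$, and restricting $\omega$ to a $(1/N)$-net, changes the left side of~\eqref{eq:subordination} by $\cO(1/N)$. So it suffices to find weights on this grid for which the real and imaginary parts of the difference are at most $1.1\,\delta_0$ in absolute value on the net. This is a linear program of polynomial size.
\hfill$\Box$

\section{Proof of the lower bound in Theorem~\ref{thm:main}}

We begin by showing that the exponent $\kappa(\tau)$ is attained by measures with few atoms.

\begin{lemma}\label{lem:measures}
Let $\tau,\delta\in(0,1)$ and $n\ge1$. There are probability measures $\mu_0,\mu_1$ on $[0,1]$, each with at most $n+2$ atoms, whose first $n$ moments differ by at most $\delta$ and for which
$$\Phi_\tau(\mu_1)-\Phi_\tau(\mu_0)\ge\frac1{16}\delta^{\kappa(\tau)}-\frac{2\delta}{1-\tau}.$$
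\end{lemma}

\begin{proof}
On the unit disc slit along $[0,1]$, let $\zeta=\sqrt\omega$ with $\im\zeta>0$. With $L=\frac2\pi\log(1/\delta)$ define
$$F(\omega)=\frac\tau{(\sqrt\tau-i\zeta)^4}\left(\frac{1+\zeta}{1-\zeta}\right)^{iL}.$$
The argument of $(1+\zeta)/(1-\zeta)$ lies in $[0,\pi/2]$. It equals $0$ on the slit, $\pi/2$ on the unit circle, and $2\arctan\sqrt\tau$ at $\omega=-\tau$. Also $|\sqrt\tau-i\zeta|^2\ge\tau+|\omega|$. Hence $F$ is bounded and analytic, $|F|\le\delta$ on the circle, and $\tau F(-\tau)=\delta^{\kappa(\tau)}/16$. The boundary values $F(t\pm i0)$ are complex conjugates, of modulus $\tau/(\tau+t)^2$.

Let $\varphi(t)=\frac1\pi\im F(t+i0)$, so that $\int_0^1|\varphi|\le1$. We integrate $\omega^kF(\omega)$, for $k\ge0$, and $\tau F(\omega)/(\tau+\omega)$ along the boundary of the slit disc. The residue theorem gives
$$\Big|\int_0^1t^k\varphi(t)\,dt\Big|\le\delta,\qquad\Big|\int_0^1\frac{\tau\varphi(t)}{\tau+t}\,dt-\frac{\delta^{\kappa(\tau)}}{16}\Big|\le\frac\delta{1-\tau}.$$
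Let $\mu_1$ and $\mu_0$ have as densities the positive and the negative part of $\varphi$, each completed to a probability measure by an atom at $0$. The masses of these two atoms differ by $|\int\varphi|\le\delta$, so the required inequalities hold. By Carath\'eodory's theorem, each measure can be replaced by one with at most $n+2$ atoms and the same integrals of $t,\dots,t^n$ and $\tau/(\tau+t)$.
\end{proof}

From now on $\tau=\lambda/\sigma$.

\paragraph{The case $\tau>(1-\eps)^3$.}
Here $\theta\ge\sqrt\tau/2$, so it is enough to prove $\cE=\Omega(N^{-1/2})$. Take $D=N$ and $O=I$, and let all $\rho_{x_i}$ equal one state of purity $b$. Then $K=bJ$ and $\Gamma_\lambda=\lambda/(\lambda+Nb)$. Compare $b=\lambda/N$ with $b=\lambda/N+1/(10aN\sqrt m)$. Since $a\lambda\sqrt m=\tau\sqrt N$, the two values of $\Gamma_\lambda$ differ by $\Omega(N^{-1/2})$. Two random signs with means $\beta,\beta'\in[0,1/2]$ have relative entropy at most $2(\beta-\beta')^2$. The two experiments therefore have relative entropy at most $1/50$, and total variation distance at most $1/10$. No test identifies both with probability $2/3$, and the claim follows.

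\paragraph{Parameters for the case $\tau\le(1-\eps)^3$.}
Set
$$t_*=1-\eps,\qquad\ell=\lceil1/\eps\rceil,\qquad D=2N\ell,\qquad b=\frac\eps\ell,\qquad\beta=ab+\frac{1-a}D,$$
$$s=\sqrt{1-\beta^2},\qquad\lambda_1=\lambda+\frac1\ell-b,\qquad\tau_1=\frac{\lambda_1}{s\sigma},\qquad\kappa_1=\kappa(\tau_1/t_*).$$
As $s\ge1-\eps^2$ and $\lambda_1\le(1+\eps)\lambda$, we have $\tau_1/t_*\le\tau/(1-\eps)^2\le t_*$. Consequently
\begin{align}\label{eq:kappa1}
\kappa_1\le\frac{2\theta}{1-\eps},\qquad\kappa_1\le\kappa(t_*)<1.
\end{align}
Apply Lemma~\ref{lem:measures} at $\tau_1/t_*$, with $\delta=N^{-1/2}/\log N$ and $n=\lceil\log^2N\rceil$, and scale the two measures to the interval $[0,t_*]$. We obtain $\mu_0,\mu_1$ whose $k$-th moments differ by at most $\delta t_*^k$ for $k\le n$, and
\begin{align}\label{eq:gap}
\Phi_{\tau_1}(\mu_1)-\Phi_{\tau_1}(\mu_0)\ge\Delta:=\delta^{\kappa_1}/20.
\end{align}
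Let $t_1,\dots,t_r$ be the distinct atoms of $\mu_0+\mu_1$, so that $r=\cO(\log^2N)$. Let $T={\rm diag}(t_1,\dots,t_r)$. For $j=0,1$ let $w_j\in\mathbb R^r$ be the unit vector with coordinates $\sqrt{\mu_j(\{t_k\})}$.

The error terms will be expressed through
$$\gamma=\min\Big\{\frac c{20},\frac{1-\kappa(t_*)}4\Big\},\qquad\xi=N^{-1/2+\gamma},\qquad\vartheta=\sigma r\xi^2.$$
We have $\vartheta\le N\vartheta^2=\cO(N^{5\gamma}/m)=o(1)$. Moreover,
\begin{align}\label{eq:small}
\xi=o(\Delta),\qquad N\vartheta^2/\lambda=o(\Delta).
\end{align}
The first relation follows from~\eqref{eq:kappa1}. For the second, if $\kappa_1\le c$ then $N\vartheta^2=\cO(N^{-3c/4})$ while $\Delta\ge N^{-c/2}/(20\log N)$. If $\kappa_1>c$ then $\tau$ is bounded below, and $m\lambda\ge\tau\sqrt{Nm}$ gives $N\vartheta^2/\lambda=\cO(N^{-1/2})$.

\paragraph{A family of instances.}
Let $e=(1,\dots,1)^T/\sqrt N$. Let $\cU$ be the set of real $N\times r$ matrices $U$, with columns $u_1,\dots,u_r$, such that
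$$\|U^TU-I\|\le\xi,\qquad\|U^Te\|\le\xi,\qquad\max_{i,k}|U_{ik}|\le\xi.$$
This set is compact. It has positive volume, since a matrix with independent $\mathcal N(0,1/N)$ entries lies in it with probability $1-o(1)$. For $U\in\cU$ let $\Theta=UTU^T$, and note that $\sigma|\Theta_{il}|\le\vartheta$ for all $i,l$. Define $K$ by $K_{ii}=1/\ell$ and, through~\eqref{eq:Ktilde}, by
\begin{align}\label{eq:tanh}
\widetilde K_{il}=\tanh\eta_{il},\qquad\eta_{il}=\operatorname{artanh}\beta+\frac{a\sigma}s\Theta_{il},\qquad i\ne l.
\end{align}
By Taylor's theorem, $K_{il}=b+s\sigma\Theta_{il}+\cO(\vartheta^2)$ for $i\ne l$. Therefore
\begin{align}\label{eq:Kexpansion}
K+\lambda I=s\sigma(\Theta+\tau_1I)+bJ+E,\qquad\|E\|=\cO(N\vartheta^2).
\end{align}

We check that $K$ is a quantum kernel matrix. Let $P_{il}=\sqrt{\ell K_{il}}$. Another Taylor expansion shows that $P$ is within $o(1)$, in operator norm, of
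$$\sqrt\eps\,J+(1-\sqrt\eps)I+\frac{\ell s\sigma}{2\sqrt\eps}\Theta\succeq\frac34I.$$
So $2P-I$ is the Gram matrix of unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^N$. Put
$$|\psi_i\rangle=\frac1{\sqrt2}\big(|\phi_i\rangle\oplus|i\rangle\big),\qquad\rho_{x_i}=|\psi_i\rangle\langle\psi_i|\otimes\frac{I_\ell}\ell.$$
These states have dimension $D$ and satisfy $\tr(\rho_{x_i}\rho_{x_l})=P_{il}^2/\ell=K_{il}$. Every $\bfy$ with $\|\bfy\|_\infty\le1/2$ is a valid vector of labels, as it comes from $O=(0\oplus2\,{\rm diag}(\bfy))\otimes I_\ell$.

Under hypothesis $j\in\{0,1\}$ we choose the labels as follows. Let $v=Uw_j$, let $v'$ be $v$ with its coordinates clipped to $[-B/\sqrt N,B/\sqrt N]$, and let $\bfy=\sqrt Nv'/(2B)$. Here $B^2=C_0\log(1/\Delta)$ for a large constant $C_0$. Observe that the states do not depend on $j$.

\paragraph{The value of $\Gamma_\lambda$.}
Let $M=s\sigma(\Theta+\tau_1I)\succeq\lambda_1I$. Dropping $E$ from~\eqref{eq:Kexpansion} changes $\lambda v^T(K+\lambda I)^{-1}v$ by $\cO(\|E\|/\lambda)$. By the Sherman--Morrison formula, dropping $bJ=bNee^T$ changes it further by at most
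$$\frac{\lambda(e^TM^{-1}v)^2}{e^TM^{-1}e}=\cO(\xi^2).$$
To see this estimate, note that $M^{-1}v$ lies in the range of $U$, that the projection of $e$ onto this range has norm $\cO(\xi)$, and that $M=\lambda_1I$ on its orthogonal complement. Next, $(\Theta+\tau_1I)U=U(TU^TU+\tau_1I)$ implies
$$v^T(\Theta+\tau_1I)^{-1}v=w_j^T\big(T+\tau_1(U^TU)^{-1}\big)^{-1}w_j=(1+\cO(\xi))\frac{\Phi_{\tau_1}(\mu_j)}{\tau_1}.$$
Finally, $4B^2\Gamma_\lambda=\lambda v'^T(K+\lambda I)^{-1}v'$ and $\|\lambda(K+\lambda I)^{-1}\|\le1$. Using~\eqref{eq:small} we conclude that, uniformly over $U\in\cU$,
\begin{align}\label{eq:value}
\Big|4B^2\Gamma_\lambda-\frac\lambda{\lambda_1}\Phi_{\tau_1}(\mu_j)\Big|\le3\|v-v'\|+o(\Delta).
\end{align}

\paragraph{The prior.}
In this section, let $H$ be the matrix with zero diagonal and with $H_{il}=(\widehat K_{il}-\beta)/(sa\sigma)$ for $i\ne l$. A sign with mean $\tanh\eta$ takes the value $\pm1$ with probability $e^{\pm\eta}/(2\cosh\eta)$. The law of the diagonal tests does not depend on $U$, and $ma^2\sigma^2=N$. So by~\eqref{eq:tanh}, the probability of a list $S$ of all outcomes has the form
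$$L_1(S)\,L_2(U)\exp\Big(N\sum_{i<l}H_{il}\Theta_{il}\Big)=L_1(S)\,L_2(U)\exp\Big(\frac N2\sum_kt_k\,u_k^THu_k\Big),$$
where $L_2$ is positive and continuous. Under both hypotheses we draw $U$ from the density on $\cU$ proportional to
$$\frac1{L_2(U)}\exp\Big(-\frac N2\sum_k(1+t_k^2)\|u_k\|^2\Big).$$
This choice cancels $L_2$. The posterior density of $U$ given $S$ is proportional to
\begin{align}\label{eq:posterior}
\mathbf 1_\cU(U)\prod_k\exp\Big(-\frac N2u_k^T\big((1+t_k^2)I-t_kH\big)u_k\Big).
\end{align}

Let $q_t(x)=1/(1+t^2-tx)$ and $x_*=2+\eps^2/2$. For $0\le t\le t_*$ and $|x|\le x_*$ we have $1/5\le q_t(x)\le2/\eps^2$, and $q_t$ is $\cO(1)$-Lipschitz. By~\eqref{eq:gsc}, its integral against the semicircle law is $1$. Call $S$ \emph{good} if
$$\|H\|\le x_*\qquad\text{and}\qquad\Big|\frac1N\tr q_{t_k}(H)-1\Big|\le\frac\xi2\quad\text{for all }k.$$

\paragraph{The outcomes are good with probability $1-o(1)$.}
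We show this for each fixed $U\in\cU$, uniformly. For $i\ne l$ let
$$W_{il}=\frac{\widehat K_{il}-\widetilde K_{il}}{a\sigma\sqrt{1-\widetilde K_{il}^2}},$$
and put independent signs $\pm N^{-1/2}$ on the diagonal. Then $W$ is a Wigner matrix, and we work on the events of Theorem~\ref{thm:rmt}. In particular, $\|W\|\le2+o(1)$. Off the diagonal we have $H_{il}=(1+\cO(\vartheta))W_{il}+\Theta_{il}+\cO(\vartheta^2)$. Thus
$$H=W+\Theta+E_1+E_2,$$
where $E_1$ is diagonal with $\|E_1\|=\cO(N^{-1/2})$, and $E_2$ has Frobenius norm $\cO(\vartheta\sqrt N+N\vartheta^2)=o(1)$.

Let $z=2+\eps^2/4$, so that $0<g_{\rm sc}(z)<1$. Theorem~\ref{thm:rmt}(b), applied to all pairs of columns of $U$, gives
$$\big\|(zI-W)^{-1/2}\Theta(zI-W)^{-1/2}\big\|=\big\|T^{1/2}U^T(zI-W)^{-1}UT^{1/2}\big\|\le t_*+o(1)<1.$$
Hence $W\preceq W+\Theta\preceq zI$, and so $\|H\|\le x_*$.

The trace norm of $H-W$ is $\cO(\sqrt N)$. By Lidskii's inequality it bounds the $\ell_1$ distance between the ordered eigenvalues of $H$ and $W$. With Theorem~\ref{thm:rmt}(c), this gives $\frac1N\tr q_t(H)=1+\cO(N^{-1/2})$ for all $0\le t\le t_*$. So $S$ is good.

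\paragraph{The two hypotheses are indistinguishable.}
Fix a good $S$. Let $\mathsf Q$ be the law under which the columns are independent with $u_k\sim\mathcal N(0,q_{t_k}(H)/N)$. By~\eqref{eq:posterior}, the posterior is $\mathsf Q$ conditioned on $\cU$. Under $\mathsf Q$, the mean of $U^TU$ is within $\xi/2$ of $I$, and all entries of $U^TU$, $U^Te$ and $U$ have variance $\cO(1/N)$. Chebyshev's inequality for the first two and Gaussian tails for the third give $\mathsf Q(\cU)=1-o(1)$. The posterior is therefore within $o(1)$ of $\mathsf Q$ in total variation.

Under $\mathsf Q$ and hypothesis $j$, the vector $v=Uw_j$ is centered Gaussian with covariance $\bar q_j(H)/N$, where
$$\bar q_j(x)=\int q_t(x)\,d\mu_j(t)=\sum_{k\ge0}\mathsf U_k(x/2)\int t^k\,d\mu_j(t)$$
and the $\mathsf U_k$ are the Chebyshev polynomials of the second kind. Write $x_*=\zeta+1/\zeta$ with $\zeta>1$. Then $|\mathsf U_k(x/2)|\le(k+1)\zeta^k$ for $|x|\le x_*$. Also $\zeta t_*<1$, because $t_*+1/t_*>x_*$. Hence on $[-x_*,x_*]$,
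$$|\bar q_1-\bar q_0|\le\delta\sum_{k\le n}(k+1)(\zeta t_*)^k+\sum_{k>n}(k+1)(\zeta t_*)^k=\cO(\delta).$$
The two covariance matrices commute, and $\bar q_j\ge1/5$. So the relative entropy between the two Gaussian laws is $\cO(N\delta^2)=o(1)$.

The law of $S$ is the same under both hypotheses, and $\bfy$ is the same function of $v$ under both. It follows that the two laws of the estimator's input $(S,\bfy)$ have total variation distance $o(1)$.

\paragraph{Conclusion.}
Under $\mathsf Q$ each $\sqrt Nv_i$ is Gaussian with variance at most $2/\eps^2$, so $\E\|v-v'\|^2=\cO(e^{-\eps^2B^2/4})$. For large $C_0$, Markov's inequality shows that under either hypothesis $\|v-v'\|\le\Delta/100$ with probability at least $0.99-o(1)$. On this event, \eqref{eq:value} places $4B^2\Gamma_\lambda$ within $\Delta/20$ of $\frac\lambda{\lambda_1}\Phi_{\tau_1}(\mu_j)$. By~\eqref{eq:gap}, these two numbers are at least $\Delta/2$ apart.

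Suppose that an estimator has error at most $\Delta/(40B^2)$ with probability $2/3$ on every instance. It would then identify $j$ with probability more than $0.6$ under both hypotheses, which we have ruled out. So, by~\eqref{eq:kappa1},
$$\cE(N,m,\lambda)\ge\frac{\Delta}{40C_0\log(1/\Delta)}=\Omega(\Delta^{1+\eps})=\Omega\Big(N^{-\frac{(1+\eps)^2}{1-\eps}\theta}\Big).$$
\hfill$\Box$

\begin{remark}
With $\ell=1$ the states above are pure, and $\lambda_1\le\lambda+1$. So when $(\lambda+1)/\sigma$ is bounded away from $1$ from below, the lower bound holds for pure encodings with $\lambda+1$ in place of $\lambda$ in $\theta$. In particular, the threshold $N/\log^4N$ is the same for pure states.
\end{remark}

\begin{remark}\label{rem:predict}
Evaluating the bound is strictly cheaper than predicting. Let $\lambda\le\sigma$ and $d=\lceil N/\sqrt{\lambda\sigma}\rceil$. Let $x$ be a uniform sign, let $\rho_{+1},\rho_{-1}$ be maximally mixed on two orthogonal $d$-dimensional subspaces, and let $f(x)=x$. Then $K$ consists of two diagonal blocks $J/d$, and $\Gamma_\lambda\le2d\lambda/N=\cO(\sqrt{\lambda/\sigma})$. Suppose that a new point is compared with each training point by $m$ SWAP-tests. Its label changes the mean of each outcome by $a/d$, so the relative entropy between the two cases is at most $2Nma^2/d^2\le2\lambda/\sigma$. Every prediction from these outcomes thus has expected error at least $1-\sqrt{\lambda/\sigma}$. For $\lambda=1$ and $N/\log^4N\ll m\ll N$, our estimator reports correctly that the ideal method has vanishing error, while no predictor with the same number of tests per entry does noticeably better than guessing.
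\end{remark}

\begin{remark}
Our estimator uses the value of $p$. If $p$ is unknown, running it with $p=0$ estimates the analogue of $\Gamma_\lambda$ for $\widetilde K$, with the guarantee of Theorem~\ref{thm:main} for $p=0$. Our lower bound concerns the design of~\cite{Beigi22}, in which every entry receives $m$ tests. We have not determined the least total number of tests when they may be allocated unevenly or adaptively.
\end{remark}

\end{document}
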